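# Multi-Dimensional Sequencing below Factor Two: A Tight LP Rounding and Sharper Greedy Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sequencing of vector jobs on $m\ge2$ dedicated machines, without release dates, to minimise total weighted completion time. For unit weights, Patkar, Poojari and Porwal proved that the norm based greedy orderings have performance ratio at most $m$. When $m$ is part of the input, the best guarantee known to us for any polynomial algorithm is $2-2/(n+1)$, where $n$ is the number of jobs. We give a deterministic polynomial algorithm with ratio $2-\pi/(2\ln m+16)$. It rounds Potts' LP, whose integrality gap we show to be $2-(\pi+o(1))/(2\ln m)$. We also improve the bound for the greedy orderings themselves. Every static ordering has worst case ratio exactly $(1+\sqrt{4m-3})/2$. For unit weights, every dynamic $q$-norm ordering has ratio $O(\sqrt m)$, and $q=\ln m$ gives $O(\log m)$. The randomised form of the rounding extends to choosing one sequence for an explicit list of scenarios.

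## 1 Problem Description

An assembled product is ready only when the last of its parts is ready. If each kind of part is made on its own machine, an order is a vector of processing times, and the producer must decide in which sequence to serve the orders. This problem is known as vector job scheduling, customer order scheduling, or concurrent open shop scheduling.

Theorem 1 of (Patkar et al., 2005) bounds the ratio of the static and dynamic $q$-norm greedy orderings by $m$. That paper reports examples with ratio $1.5$ for $m=2$ and $\sqrt m$ for $m>2$. Factor $m$ bounds for several such rules also appear in (Leung et al., 2005, 2007; Wang and Cheng, 2007). Sorting by LP completion times gives factor 2 (Chen and Hall, 2007; Garg et al., 2007; Leung et al., 2007). The article (Mastrolilli et al., 2010) obtains $2-2/(n+1)$ by a primal-dual method, and shows that natural relaxations have integrality gap tending to 2. For fixed $m$ there is an approximation scheme (Cheng et al., 2011). For unrestricted $m$, no constant below 2 is attainable unless P = NP (Sachdeva and Saket, 2013). What can still be improved is therefore the rate at which the guarantee approaches 2.

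Our main result is the ratio $2-\pi/(2\ln m+16)$, in time polynomial in the input size with $m$ unrestricted (Theorem 1). This is below $2-2/(n+1)$ whenever $n+1>\frac4\pi(\ln m+8)$. In the remaining range $2^n=O(m)$, so dynamic programming over subsets solves the problem exactly in polynomial time. The coefficient $\pi/2$ of $1/\ln m$ is best possible relative to the LP (Theorem 2). Theorems 3 and 4 replace $m$ by $O(\sqrt m)$ for every ordering covered by the theorem of Patkar et al. Theorem 5 treats their scenario model.

### 1.1 Problem definition

INDICES

$i,j,l$ = jobs, from $1$ to $n$; $k$ = machines, from $1$ to $m$, where $m\ge2$.

DATA

$J_i=(p_i^1,\dots,p_i^m)$ = nonnegative rational processing times of job $i$,

$w_i$ = nonnegative rational weight of job $i$.

VARIABLES

$\Pi$ = a permutation of the jobs, which determines the completion times
$$C_{\Pi_i}=\Big\|\sum_{j\le i}J_{\Pi_j}\Big\|_\infty .\tag{1}$$

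OBJECTIVE

Minimise $cost(\Pi)=\sum_i w_iC_i$. The minimum is denoted OPT.

### 1.2 Terms

The *performance ratio* of an algorithm is its cost divided by OPT. The *integrality gap* of a relaxation is the supremum of OPT divided by the value of the relaxation. We write $C_i^*$ for the completion times of a fixed optimal permutation. Also, $x^+=\max\{x,0\}$, $J(S)=\sum_{i\in S}J_i$ and $p^k(S)=\sum_{i\in S}p_i^k$. Zero jobs can be placed first at no cost, so our algorithms assume there are none.

Allowing different orders on different machines does not lower OPT. Given such a schedule, list the jobs by completion time. The first $i$ jobs are fully processed by the $i$th completion time, so the value (1) is no larger than that time.

## 2 Approximate solutions to the deterministic problem

### 2.1 Linear programming based analysis

We divide each LP completion time by an independent random factor close to 1, and then sort. Independent random keys are familiar from job-dependent $\alpha$-points (Goemans et al., 2002) and random offsets (Im and Li, 2016). The new ingredients here are the distribution of the factor and an exponential moment bound matched to the LP constraints.

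**Formulation.** We use the relaxation of (Potts, 1980) in the form given in (Patkar et al., 2005), with weights added:
$$\begin{aligned}\mathrm{LP}=\min\ &\textstyle\sum_i w_iC_i\\
&\delta_{ij}+\delta_{ji}=1&&(i\ne j),\\
&C_i\ge p_i^k+\textstyle\sum_{j\ne i}p_j^k\delta_{ji}&&(p_i^k>0),\\
&\delta,\ C\ge0 .\end{aligned}\tag{2}$$
Every permutation gives a feasible solution, so $\mathrm{LP}\le\mathrm{OPT}$. For any feasible solution, multiplying the constraints of machine $k$ by $2p_i^k$ and summing over a set $S$ gives the inequality of (Queyranne, 1993):
$$2\sum_{i\in S}p_i^kC_i\ \ge\ p^k(S)^2+\sum_{i\in S}(p_i^k)^2.\tag{3}$$

Fix an optimal solution and put $D_i=2C_i>0$. For $t>0$ we have $p^k(S)^2\ge2tp^k(S)-t^2$, and hence $\sum_{i\in S}p_i^k(2t-D_i+p_i^k)\le t^2$. Taking for $S$ the jobs whose term is positive, we obtain
$$\sum_i g\big(p_i^k/t,\ D_i/t\big)\le1,\qquad\text{where } g(p,d)=p\,(2-d+p)^+ .\tag{4}$$

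**The rounding.** Set
$$\varepsilon=\frac{\sqrt\pi}{2(\ln m+8)}<\frac19,\qquad \theta=\varepsilon^{-2},\qquad y(r)=2-\varepsilon^2-\big((1-\varepsilon r)^+\big)^2 .$$
Let $R$ satisfy $\Pr[R\ge r]=e^{-r^2}$ for $r\ge0$, so that $E[R]=\sqrt\pi/2$ and $E[R^2]=1$. Call a positive random variable $Y$ *admissible* if $\Pr[Y\ge d]\le\Pr[y(R)\ge d]$ for all $d$.

The algorithm draws independent copies $Y_1,\dots,Y_n$ of an admissible $Y$ and sequences the jobs by nondecreasing $D_i/Y_i$. Let $\hat C_j$ be the resulting completion times.

*Claim.* If $Y$ is admissible, $p\ge0$ and $d>0$, then
$$E\big[\exp(\theta p\,\mathbf 1[Y\ge d])\big]\le\exp(\theta g(p,d)).\tag{5}$$

*Proof.* If $p=0$ or $d>2-\varepsilon^2$, the left side is 1. Otherwise let $r\in[0,1/\varepsilon]$ be least with $y(r)\ge d$. Put
$$\ell=r^2,\qquad\lambda=\theta p,\qquad b=\frac{\lambda(1+\lambda)}{1+\lambda+\ell}\in(0,\lambda].$$
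The left side of (5) is at most $1+e^{-\ell}(e^\lambda-1)$. The derivative of $\ln(e^x-1)$ is at most $1+1/x$, and $\lambda-b=b\ell/(1+\lambda)$. Therefore
$$\ln\frac{e^\lambda-1}{e^b-1}\le(\lambda-b)\Big(1+\frac1b\Big)=\ell\,\frac{1+b}{1+\lambda}\le\ell .$$
So the left side of (5) is at most $e^b$. By the AM-GM inequality, $\frac{\ell}{1+\lambda+\ell}+\varepsilon^2(1+\lambda+\ell)\ge2\varepsilon r$. As $\varepsilon^2\lambda=p$,
$$\frac b\lambda=1-\frac{\ell}{1+\lambda+\ell}\le(1-\varepsilon r)^2+\varepsilon^2+p=2-y(r)+p\le2-d+p .$$
Thus $b\le\theta g(p,d)$. ∎

**Expected completion times.** Fix a job $j$, condition on $Y_j=v$, and put $t=D_j/v$. Job $i$ can precede $j$ only if $Y_i\ge D_i/t$. Hence $\hat C_j\le t\max_kZ_k$, where
$$Z_k=\frac1t\Big(p_j^k+\sum_{i\ne j}p_i^k\,\mathbf 1[Y_i\ge D_i/t]\Big).$$
Write $p=p_j^k/t$. Independence, (5) and (4) give
$$\theta^{-1}\ln E[e^{\theta Z_k}\mid Y_j=v]\le p+1-g(p,v)\le1+p(v-1-p)\le1+\frac{(v-1)^2}4 .$$
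With $h(v)=1+(v-1)^2/4+\varepsilon^2\ln m$, this says $E[e^{\theta(Z_k-h(v))}\mid Y_j=v]\le1/m$. Define
$$U_j=\frac{D_j}{Y_j}\Big[h(Y_j)+\varepsilon^2\Big(\sum_ke^{\theta(Z_k-h(Y_j))}-1\Big)\Big].$$
Since $x\le e^x-1$, we conclude that
$$\hat C_j\le U_j\ \text{ always},\qquad E[U_j]\le D_j\,E[h(Y)/Y].\tag{6}$$

Now take $Y=y(R)$ and $V=Y-1$. Then
$$-\varepsilon^2\le V\le2\varepsilon R,\qquad V\ge2\varepsilon R-\varepsilon^2R^2-\varepsilon^2 .$$
It follows that
$$E[V]\ge\sqrt\pi\,\varepsilon-2\varepsilon^2,\qquad E[V^2/Y]\le4\varepsilon^2+\frac{\varepsilon^4}{1-\varepsilon^2}\le4.02\,\varepsilon^2 .$$
The identity $1/Y=1-V+V^2/Y$ gives first $E[1/Y]\le1$, and then
$$\begin{aligned}E[h(Y)/Y]&\le1-E[V]+\tfrac54E[V^2/Y]+\varepsilon^2\ln m\\
&\le1-\sqrt\pi\,\varepsilon+(\ln m+7.1)\varepsilon^2
=1-\frac{\pi}{4(\ln m+8)}-0.9\,\varepsilon^2 .\end{aligned}\tag{7}$$

**Removing the randomness.** The spare term $0.9\varepsilon^2$ pays for discretisation and finite precision. Let $M$ be a power of two between $100\theta$ and $400\theta$. For $a=1,\dots,M$ compute a rational $y_a$, of $O(\log M)$ bits, with
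$$0\le y\big(\sqrt{\ln(M/a)}\big)-y_a\le1/M.$$
Write $R=\sqrt{\ln(1/\zeta)}$ with $\zeta$ uniform on $(0,1]$, and let $Y'=y_{\lceil M\zeta\rceil}$. Then $0.9\le Y'\le y(R)$, so $Y'$ is admissible. As $y$ is monotone with range of length 1, we have $E[y(R)-Y']\le2/M$. The function $h(v)/v$ is 2-Lipschitz on $[0.9,2]$. Using $Y'$ therefore adds at most $0.04\varepsilon^2$ to (7).

We use $\sum_jw_jU_j$ as a pessimistic estimator (Raghavan, 1988). Fix $Y_1,\dots,Y_n$ in turn, each time choosing the value that minimises its conditional expectation. For each $j$, $k$ and each of the $M$ values of $Y_j$, the conditional expectation of $e^{\theta Z_k}$ is a product of $n$ explicit factors. Every job counted in $Z_k$ has $D_i\le2t$, so $Z_k\le2$ by (3). All exponents are thus $O(\theta)=O(\log^2m)$.

Each conditional expectation can consequently be computed in polynomial time to within $\varepsilon^2\sum_jw_jD_j/(10n)$. The $n$ choices lose at most $0.2\varepsilon^2\sum_jw_jD_j$ in total. Since $\sum_jw_jD_j=2\,\mathrm{LP}$, (6) and (7) prove the following.

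**Theorem 1.** *For weighted $m$-dimensional jobs, with $m$ part of the input, a deterministic polynomial time algorithm finds a permutation of cost at most*
$$\Big(2-\frac{\pi}{2\ln m+16}\Big)\mathrm{LP}\ \le\ \Big(2-\frac{\pi}{2\ln m+16}\Big)\mathrm{OPT}.$$

**A matching integrality gap.** As in (Mastrolilli et al., 2010), we arrange that every sufficiently large set of jobs contains all the work of some machine. To reach the right constant we use many classes of jobs and randomly drawn machines.

Let $L$ be a large integer, and put $K=\lceil\ln^2L\rceil$, $N=L^4$ and $\sigma=3\sqrt{\ln L}$. There are $N$ jobs of unit weight at each *level* $a\in\{0,1/K,\dots,(K^2-1)/K\}$, so $n=NK^2$. The *profile* of a job set $S$ is the list $(n_a)$ of its sizes at the various levels. Below, $\tilde O$ hides powers of $\ln L$, and all estimates are uniform over profiles.

Fix a profile with $\sum_an_a>K^2L^2$. Put
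$$x_a=\frac{(n_a-L^2)^+}N,\qquad\xi=\frac1K\sum_ax_a,\qquad A=\{a:x_a>0\}\neq\emptyset .$$
For $a\in A$ let $s_a=\sqrt{\ln(1/x_a)}+1/K$, which lies in $[1/K,\sigma]$. Choose a probability vector $(b_a)_{a\in A}$ maximising $2\sum_ab_aa-(\sum_ab_as_a)^2$. Define
$$c=\sum_ab_as_a,\qquad u=\max_{a\in A}(a-cs_a),\qquad G=2u+c^2 .$$
Then $1/K\le c\le\sigma$ and $-\sigma^2\le u\le K$. In particular $G\ge-2\sigma^2$. The partial derivatives of the maximised function are $2(a-cs_a)$, so optimality gives
$$a-u=cs_a\ \text{ whenever } b_a>0,\qquad\text{and hence}\qquad\sum_ab_aa=u+c^2 .\tag{8}$$

*Claim.* If $\xi>\sigma$, then $G\ge2\xi-\pi/4-o(1)$.

*Proof.* Put $u'=u^++c/K$. The definition of $u$ gives $x_a\le\exp(-((a-u')^+/c)^2)$ at every level. This bound is nonincreasing in $a$. Comparison with its integral over $[0,\infty)$ yields
$$\xi\le\frac1K+u'+\frac{\sqrt\pi}2c=u^++\frac{\sqrt\pi}2c+o(1).$$
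Since $\xi>\sigma\ge c$ and $\sqrt\pi/2<0.9$, we must have $u>0$ for large $L$. Therefore $G\ge2\xi-\sqrt\pi c+c^2-o(1)\ge2\xi-\pi/4-o(1)$. ∎

A random machine for this profile is built as follows. Independently for each $a\in A$, select a uniformly random set of
$$r_a=\lfloor Lb_a/(cs_a)\rfloor\le LK^2\le L^2$$
jobs of level $a$, and give each of them processing time $\beta cs_a/L$. All other jobs get time zero. The factor $\beta$ is chosen so that the total load is $P=1+G/L$. Since $r_acs_a/L=b_a+\tilde O(1/L)$, we have $\beta=1+\tilde O(1/L)$, and level $a$ carries load $b_a+\tilde O(1/L)$.

A given set $S$ with this profile contains all the selected jobs with probability at least
$$\prod_{a\in A}x_a^{r_a}\ge\exp\Big(-\sum_ar_as_a^2\Big)\ge e^{-L}.$$
Draw $\lceil ne^L\rceil$ independent machines for each profile. The probability that none of those for the profile of $S$ has all its work in $S$ is at most $e^{-n}$. There are only $2^n$ sets. We can therefore fix an outcome in which every set $S$ of more than $K^2L^2$ jobs satisfies $\|J(S)\|_\infty\ge1+G/L$, with $G$ taken from its own profile. The number of machines is at most
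$$(N+1)^{K^2}\lceil ne^L\rceil=\exp\big(L+O(\ln^5L)\big).$$

Consider any permutation. Its first $i$ jobs have $\xi\ge Ki/n-K/L^2$. If $Ki/n>\sigma+1$, the claim shows that the $i$th completion time is at least
$$1+\frac{2Ki/n-\pi/4-o(1)}L .$$
The other positions form a fraction $O(\sigma/K)$ of all positions. They fall short of this expression by $O(\sigma^2/L)$ each, except for the first $K^2L^2=n/L^2$ positions, which fall short by $O(1)$ each. As $\sigma^3/K=o(1)$,
$$\frac{\mathrm{OPT}}n\ge1+\frac{K-\pi/4-o(1)}L .\tag{9}$$

For the relaxation, write $a(i)$ for the level of job $i$, and set
$$\delta_{ji}=\frac12+\frac{a(i)-a(j)}{2L}\in[0,1].$$
Suppose job $i$, of level $a$, has time $p_i>0$ on some machine. Then $b_a>0$ for that machine's profile, and (8) gives
$$\begin{aligned}2\Big(p_i+\sum_{j\ne i}p_j\delta_{ji}\Big)&=p_i+P+\frac1L\Big(aP-\sum_jp_j\,a(j)\Big)\\
&=\frac{a-u}L+1+\frac{2u+c^2}L+\frac{a-u-c^2}L+\tilde O(L^{-2})\\
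&=1+\frac{2a}L+\tilde O(L^{-2}).\end{aligned}$$
The mean level is at most $K/2$, so $2\,\mathrm{LP}/n\le1+(K+o(1))/L$. With (9), this yields $\mathrm{OPT}/\mathrm{LP}\ge2-(\pi+o(1))/(2L)$. For a given large $m$, take $L=\lfloor\ln m-\sqrt{\ln m}\rfloor$ and pad with empty machines. Theorem 1 supplies the matching upper bound.

**Theorem 2.** *As $m\to\infty$, the integrality gap of (2) on $m$ machines is*
$$2-\frac{\pi+o(1)}{2\ln m},$$
*both for unit weights and for arbitrary weights.*

Our fractional solution has $\delta_{ij}+\delta_{jl}+\delta_{li}=3/2$, and our rounding uses only (3). Theorem 2 therefore also holds when the triangle inequalities are added to (2), and for the relaxation that imposes only (3) on $C\ge0$.

### 2.2 Greedy heuristic based analysis

In this subsection all weights are 1. The *dynamic $q$-norm ordering* repeatedly appends a job that minimises the $q$-norm of the resulting load vector, breaking ties arbitrarily. Number the jobs in this order, and put $X_i=J_1+\dots+J_i$ and $X_0=0$. Then
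$$\|X_i\|_q\le\|X_{i-1}+J_l\|_q\qquad(l\ge i).\tag{10}$$

**A bound for every prefix.** We adapt the load balancing argument of (Awerbuch et al., 1995). Let $q<\infty$ and $\Phi=\|\cdot\|_q^q$. Let $S=\{l_1<\dots<l_i\}$ be the first $i$ jobs of the optimal permutation, and put $W_j=X_i+J_{l_1}+\dots+J_{l_j}$. Since $l_j\ge j$, (10) and the convexity of $x^q$ give, for $j\le i$,
$$\Phi(X_j)-\Phi(X_{j-1})\le\Phi(X_{j-1}+J_{l_j})-\Phi(X_{j-1})\le\Phi(W_j)-\Phi(W_{j-1}).$$
Summing yields $2\Phi(X_i)\le\Phi(X_i+J(S))$. By the triangle inequality,
$$\|X_i\|_\infty\le\|X_i\|_q\le\frac{\|J(S)\|_q}{2^{1/q}-1}\le\frac{q\,m^{1/q}}{\ln2}\,\|J(S)\|_\infty .\tag{11}$$
For $2\le q\le\ln m$ the function $qm^{1/q}$ is decreasing, so the ratio is below $3\sqrt m$. It remains to treat $q<2$ and $q\ge\max\{2,\ln m\}$.

**Blocks.** For each power of two $r=1,2,4,\dots$ with $r\le n$, define:

- $B_r$, the set of jobs $i$ with $r\le n-i+1<2r$;
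- $O_r=\sum_{i\in B_r}C_i^*$;
- $T_r$, the $(n-\lfloor r/2\rfloor)$th smallest optimal completion time;
- $Q_r$, the set of jobs $l\ge n-r+1$ with $C_l^*\le T_r$.

Then $|Q_r|\ge r/2$ and $\|J(Q_r)\|_\infty\le T_r$. The average of $\|J_l\|_1$ over $Q_r$ is therefore at most $2mT_r/r$. Inequality (10) applies to all $i\in B_r$ and $l\in Q_r$. Moreover,
$$\sum_rO_r=\mathrm{OPT},\qquad\sum_rrT_r\le4\,\mathrm{OPT}.\tag{12}$$
For the second bound, charge $r=1,2$ to the largest optimal completion time, and each $r\ge4$ to those of ranks $n-r/2+1,\dots,n-r/4$.

Let $F_i=\|X_i\|_\infty$ if $q<2$, and $F_i=\|X_i\|_q$ otherwise. Put $f_r=F_{n-r+1}$ for $r\le n$, and $f_r=0$ for $r>n$. Thus $F$ rises from $f_{2r}$ to $f_r$ during $B_r$.

*Claim.* If $1\le q<2$ or $\max\{2,\ln m\}\le q\le\infty$, then
$$\tfrac34f_r-f_{2r}\le23\sqrt m\,(T_r+O_r/r).\tag{13}$$

*Proof.* We drop the subscript $r$ from $B,O,T,Q,f$.

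*Case $q<2$.* We may assume that $f>T$ and that $\Gamma=\frac34f-f_{2r}$ is positive. Take a machine $k$ whose load at the end of $B$ is $f$. Let $I=\{i\in B:X_i^k>f/4\}$. Then $p^k(I)\ge f-\max\{f/4,f_{2r}\}\ge\Gamma$.

Choose $l\in Q$ with $\|J_l\|_1\le2mT/r$. For $i\in I$, all coordinates of $X_{i-1}+J_l$ are at most $2f$, so (10) gives
$$p_i^k(f/4)^{q-1}\le(X_i^k)^q-(X_{i-1}^k)^q\le\Phi(X_{i-1}+J_l)-\Phi(X_{i-1})\le q(2f)^{q-1}\|J_l\|_1 .$$
Hence $p_i^k\le32mT/r$. Applying (3) to the optimal permutation,
$$\Gamma^2\le2\sum_{i\in I}p_i^kC_i^*\le64\,mTO/r.$$
Thus $\Gamma\le4\sqrt m\,(T+O/r)$.

*Case $q\ge\max\{2,\ln m\}$.* Call $l\in Q$ *blocked* at step $i\in B$ if $X_{i-1}^k+4p_l^k\ge F_i$ for some $k$. For $q=\infty$ every $l$ is blocked, by (10).

For finite $q$ put $v_k=\frac34X_{i-1}^k/F_i+\frac14$. If $l$ is not blocked, then $X_{i-1}^k+p_l^k\le v_kF_i$ for all $k$. Using (10) and the gradient of the norm at $X_{i-1}+J_l$,
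$$F_i-F_{i-1}\le\sum_kp_l^k\Big(\frac{X_{i-1}^k+p_l^k}{\|X_{i-1}+J_l\|_q}\Big)^{q-1}\le\sum_kp_l^kv_k^{q-1}.$$
As $\frac34+\frac14e^x\le e^{x/2}$ on $[0,1]$, we have $\|v\|_q\le\frac34+\frac14m^{1/q}\le m^{1/(2q)}$. Hölder's inequality gives
$$\sum_kv_k^{q-1}\le m^{1/q}\|v\|_q^{q-1}\le e\sqrt m.$$
If at least half of $Q$ is unblocked at step $i$, summing over those jobs gives $F_i-F_{i-1}\le4e\sqrt m\,T/r$. All such steps together raise $F$ by at most $4e\sqrt m\,T$.

For the other steps, fix $l\in Q$ and put $\gamma=r/\sqrt m$. Let $H_l$ be the union of the intervals $(F_{i-1},F_i]$ over the steps at which $l$ is blocked. Take $z\in H_l$, with its step $i$ and a blocking machine $k$. Let $j_0=\min B-1$, and let $j\ge j_0$ be least with $X_j^k+4p_l^k\ge z$. Then $j<i$, so $F_j<z\le F_j+4p_l^k$. There are three possibilities.

1. If $j=j_0$, then $z\in(F_{j_0},F_{j_0}+4T]$.
2. If $j\in B$ and $C_j^*\ge\gamma p_l^k$, then $z\in(F_j,F_j+4C_j^*/\gamma]$. These intervals have total length at most $4O/\gamma$.
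3. If $j\in B$ and $C_j^*<\gamma p_l^k$, then $z\in(X_{j-1}^k+4p_l^k,X_j^k+4p_l^k]$, an interval of length $p_j^k$. For fixed $k$, the optimum completes all such $j$ by time $\gamma p_l^k$, so their lengths sum to at most $\gamma p_l^k$.

Thus $H_l$ has length at most $4T+4O/\gamma+\gamma\|J_l\|_1$. Its average length over $l\in Q$ is at most $4T+4\sqrt m\,O/r+2\sqrt m\,T$. The steps at which more than half of $Q$ is blocked raise $F$ by at most twice this average. Adding the two kinds of steps,
$$f_r-f_{2r}\le(4e+12)\sqrt m\,T+8\sqrt m\,O/r,$$
which implies (13). ∎

The greedy cost is at most $\Sigma=\sum_rrf_r$, and $\sum_rrf_{2r}\le\Sigma/2$. Multiplying (13) by $r$, summing, and using (12) gives $\Sigma/4\le115\sqrt m\,\mathrm{OPT}$. Together with (11), we have proved the following.

**Theorem 3.** *For unit weights and every $q\in[1,\infty]$, the dynamic $q$-norm ordering has ratio at most $460\sqrt m$. For finite $q$ its ratio is also at most $qm^{1/q}/\ln2$. In particular, for $m\ge3$ the choice $q=\ln m$ gives ratio at most $e\log_2m$.*

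The constant 460 is not optimised, and the first bound improves on $m$ only for large $m$. Its order is tight at both ends of the range. For $q=1$ this follows from Theorem 4 below. For $q=\infty$, take $\lfloor\sqrt m\rfloor$ all-ones jobs and one job $2e_k$ for each unit vector $e_k$. The greedy ordering starts with the all-ones jobs and costs at least $m\lfloor\sqrt m\rfloor$. Placing them last costs at most $5m$.

### 2.3 Static norms and the combination-norm

A *static ordering* assigns each job a size $s_j$ with $\|J_j\|_\infty\le s_j\le\|J_j\|_1$, and sorts by nonincreasing $w_j/s_j$. This covers every static $q$-norm ordering and the combination-norm $\alpha\|J_j\|_1+(1-\alpha)\|J_j\|_\infty$ of (Patkar et al., 2005), whose analysis was left open there. Let
$$\varphi=\frac{1+\sqrt{4m-3}}2,\qquad\text{so that}\qquad\varphi(\varphi-1)=m-1 .$$

Number the jobs in the static order, with completion times $\hat C_j$ and $\hat C_0=0$. We use the standard reduction to equal Smith ratios; see (Schwiegelshohn, 2011). The weight vector is a nonnegative combination of the vectors $(s_1,\dots,s_t,0,\dots,0)$. To bound the ratio by $\varphi$, it therefore suffices to prove, for each $t$,
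$$\sum_{j\le t}s_j\hat C_j\le\varphi\sum_{j\le t}s_jC_j^* .\tag{14}$$
Below, all job indices are at most $t$. Let $\Lambda=\hat C_t$ be attained on machine 1. Put $V=\sum_js_j-\Lambda\ge0$ and $\Delta=\sum_j\|J_j\|_\infty^2$.

The increments $d_j=\hat C_j-\hat C_{j-1}$ satisfy $0\le d_j\le\|J_j\|_\infty\le s_j$. Hence
$$2\sum_js_j\hat C_j=2\sum_jd_j\sum_{i\ge j}s_i\le2\sum_jd_j(\Lambda+V-\hat C_{j-1})\le\Lambda^2+2\Lambda V+\Delta.\tag{15}$$

To bound the optimum, choose vectors $0\le z_j\le J_j$ with $\|z_j\|_1=s_j$. Fill coordinate 1 first, then a largest coordinate $k'$ of $J_j$, and then the rest. This gives $z_j^1=p_j^1$ and, if $k'\ne1$, also $p_j^{k'}-z_j^{k'}\le p_j^1$. In either case,
$$\sum_kz_j^k(2p_j^k-z_j^k)=\sum_k\big[(p_j^k)^2-(p_j^k-z_j^k)^2\big]\ge\|J_j\|_\infty^2 .$$
Let $\prec$ denote the optimal order. Multiply $C_j^*\ge p_j^k+\sum_{i\prec j}z_i^k$ by $2z_j^k$ and sum over $j$ and $k$:
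$$2\sum_js_jC_j^*\ge\sum_k\Big(\sum_jz_j^k\Big)^2+\Delta\ge\Lambda^2+\frac{V^2}{m-1}+\Delta.\tag{16}$$
Finally,
$$2\Lambda V\le(\varphi-1)\Lambda^2+\frac{V^2}{\varphi-1}=(\varphi-1)\Lambda^2+\frac{\varphi V^2}{m-1},$$
so (15) and (16) imply (14).

For tightness, take unit weights, $N_1$ copies of $e_1$, and $N_2$ copies of $(1+\eta)e_k$ for each $k\ge2$, where $\eta>0$. Every static ordering starts with the copies of $e_1$. By (1) it costs at least $N_1^2/2+(m-1)N_1N_2$. Running the machines in parallel shows, by Section 1.2, that
$$2\,\mathrm{OPT}\le(1+\eta)\big[N_1(N_1+1)+(m-1)N_2(N_2+1)\big].$$
Let $\eta\to0$, $N_2\to\infty$ and $N_1/N_2\to\varphi$. The resulting lower bound on the ratio tends to
$$\frac{\varphi^2+2(m-1)\varphi}{\varphi^2+m-1}=\varphi.$$

**Theorem 4.** *With completion times defined by (1), every static ordering has worst case ratio exactly $(1+\sqrt{4m-3})/2$, both for unit weights and for arbitrary weights.*

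## 3 Approximate solutions to the stochastic problem

We consider the scenario model of (Patkar et al., 2005, Section 3.1). The input lists $s$ scenarios. Scenario $\omega$ has probability $\rho_\omega$ and processing times $p_i^{k\omega}$. One permutation is fixed in advance, (1) is evaluated in each scenario, and the expected cost is minimised.

For each map $\kappa$ from scenarios to machines, introduce a machine with processing times $\bar p_i^\kappa=\sum_\omega\rho_\omega p_i^{\kappa(\omega)\omega}$. For every job set $S$,
$$\sum_\omega\rho_\omega\max_k\sum_{i\in S}p_i^{k\omega}=\max_\kappa\sum_{i\in S}\bar p_i^\kappa .$$
The problem is thus a deterministic instance on $m^s$ machines.

We need not list these machines. Minimise $\sum_{i,\omega}w_i\rho_\omega C_i^\omega$ subject to the conditions on $\delta$ in (2) and
$$C_i^\omega\ge p_i^{k\omega}+\sum_{j\ne i}p_j^{k\omega}\delta_{ji}\qquad\text{for all }i,k,\omega .$$
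This is a relaxation of polynomial size. The values $C_i=\sum_\omega\rho_\omega C_i^\omega$, together with $\delta$, are feasible for (2) on the $m^s$ machines. The randomised rounding of Section 2.1, with the variable $Y'$, needs only these values and the number $\ln(m^s)$. Its deterministic version takes time polynomial in $m^s$ and the input size.

**Theorem 5.** *For $s$ explicitly listed scenarios, a randomised polynomial time algorithm finds a permutation whose expected cost is at most $2-\pi/(2s\ln m+16)$ times that of the best fixed permutation. For fixed $s$ the algorithm can be made deterministic.*

The guarantees stated in (Patkar et al., 2005) are $2m$ for the LP method and $m$ for the greedy method.

## 4 Summary

Perturbing LP completion times before sorting gives ratio $2-\pi/(2\ln m+16)$ for vector job scheduling. The second-order term is asymptotically optimal for Potts' formulation (2). This is a limit of that relaxation, and we do not know whether a stronger relaxation can improve the term.

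For the greedy orderings, the factor $m$ becomes exactly $(1+\sqrt{4m-3})/2$ in the static case. With unit weights it becomes $O(\sqrt m)$ in the dynamic case, and $O(\log m)$ for $q=\ln m$. The exact order of the dynamic ratio for intermediate $q$ remains open. In the stochastic setting we have treated fixed permutations only, and a comparison with adaptive policies is left for future work.
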